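# A Short Proof That *k*-Valued Categorial Grammars Are Identifiable in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa (1993) proved that, for every *k*, the classical categorial grammars with at most *k* types per symbol can be identified in the limit from positive string data. This paper gives a short, self-contained proof. In a set of parses, the number of productions minus the number of types is bounded by the number of lexical entries, and it increases whenever an added parse uses a new production. A pigeonhole argument then gives every language a finite characteristic sample, and a learner by enumeration completes the proof. No unification, normal form, or general learnability theorem is needed.

*Keywords and Phrases:* categorial grammar, characteristic sample, finite elasticity, identification in the limit, positive data.

## 1 Introduction

A learner who sees only correct sentences is never contradicted when she guesses too large a language. In Gold's (1967) model of *identification in the limit*, this prevents the learning of any class that contains all finite languages and an infinite one. Angluin (1980, 1982) showed that many natural classes can be learned nonetheless, and Shinohara (1990) added the context-sensitive grammars with a bounded number of rules. For classical categorial grammars, Kanazawa (1993) showed that it suffices to bound the number of types per symbol, with no bound on the size of the types.

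We know of three routes to Kanazawa's theorem, all due to him.

1. The original proof uses the unification algorithm of Buszkowski and Penn (1990). It shows that the outputs are *adequate*, bounds the length of chains of adequate rigid grammars under substitution, and applies König's Lemma to a tree of hypotheses. Arbitrary *k* is handled by passing to rigid grammars over a larger alphabet.
2. The later proof (Kanazawa 1996, 1998) establishes *finite elasticity*, a sufficient condition for learnability due to Wright (1989), for the structure languages of rigid grammars. A theorem on finite-valued relations then transfers it to *k*-valued string languages.
3. The appendix of the 1993 report makes a *k*-valued grammar adequate and converts it into a context-free grammar with boundedly many rules. The remaining work is done by the theorems of Shinohara, Wright, and Angluin.

The proof given here treats all *k* at once and works with the parses of a grammar as it stands. It consists of a count (Lemma 1), a pigeonhole argument (Lemma 2), and the verification of a learner. The only outside fact it uses is that membership in the language of a given grammar is decidable.

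The ingredients have precedents. The quantity counted in Lemma 1 is a relative of Kanazawa's *degree* of a grammar and of the rule count in his appendix. Lemma 2 adapts Shinohara's idea that a finite sample needs only a small subgrammar, and that a subgrammar cannot be enlarged indefinitely. Characteristic samples come from Angluin (1982), and they are known to suffice for learning (Kobayashi 1996; see Lange, Zeugmann, and Zilles 2008 for a survey). Like Kanazawa's learner, ours compares languages on strings of bounded length. The contribution is the observation that, when the count is made on parses, its strict growth follows from inspecting a single node. This is what makes the rest of the machinery unnecessary.

## 2 Preliminaries

### 2.1 Identification in the Limit

Fix a finite alphabet $\Sigma$. Strings are non-empty, and a *language* is a subset of $\Sigma^+$. We write $\Sigma^{\le n}$ for the set of strings of length at most $n$, and $\|D\|$ for the sum of the lengths of the strings in a finite set $D$.

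Let $\mathcal G$ be a class of grammars, where each $G\in\mathcal G$ generates a language $\mathrm L(G)$. A function $\varphi$ from finite sequences of strings to grammars *identifies $\mathcal G$ in the limit from positive data* if the following holds. Whenever $G\in\mathcal G$ and $s_1,s_2,\ldots$ is an infinite sequence with $\{s_1,s_2,\ldots\}=\mathrm L(G)$, there is a $G'\in\mathcal G$ such that $\mathrm L(G')=\mathrm L(G)$ and $\varphi(\langle s_1,\ldots,s_n\rangle)=G'$ for all sufficiently large $n$. The class is *identifiable in the limit from positive data* if some computable $\varphi$ identifies it.

### 2.2 Classical Categorial Grammars

*Types* are built from countably many primitive types, including a distinguished type $t$, by forming $B/A$ and $A\backslash B$ from types $A$ and $B$. A *grammar* $G$ is a finite set of pairs $\langle a,A\rangle$, where $a\in\Sigma$ and $A$ is a type. It is *$k$-valued* if each symbol is paired with at most $k$ types, and *rigid* if it is 1-valued. The class of $k$-valued grammars is denoted $\mathcal C_k$.

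We write type assignment and the two cancellation rules as rewriting rules. A *production* is an expression of one of the forms

$$A\to a,\qquad\quad B\to (B/A)\;\,A,\qquad\quad B\to A\;\,(A\backslash B).$$

Productions of the first form are *lexical*. The others are *binary*, with *functor* $B/A$ and $A\backslash B$, respectively.

A *parse by $G$* is a derivation tree with root $t$ and yield in $\Sigma^+$ that uses only binary productions and lexical productions $A\to a$ with $\langle a,A\rangle\in G$. The language $\mathrm L(G)$ is the set of yields of parses by $G$. The relation $s\in\mathrm L(G)$ is decidable, since there are only finitely many ways to assign types to the symbols of $s$ and cancel them.

**Theorem 1 (Main Theorem; Kanazawa 1993)** *For every $k$, some computable function identifies $\mathcal C_k$ in the limit from positive data.*

From now on $k$ is fixed, and $N=k|\Sigma|$.

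## 3 Counting Productions

### 3.1 The Excess of a Set of Parses

**Definition** For a finite set $X$ of parses, let $\mathrm R(X)$ be the set of productions used in $X$, and let $\mathrm V(X)$ be the set of types other than $t$ that label nodes in $X$. The *excess* of $X$ is

$$e(X)=|\mathrm R(X)|-|\mathrm V(X)|.$$

In particular, $e(\emptyset)=0$.

For example, let $x\ne t$ be primitive, give $b$ the type $x$, and give $a$ the type $(\cdots(t/x)/\cdots)/x$ with $n$ arguments. The parse of $ab^n$ uses $n+2$ productions, so the number of productions has no bound in terms of $N$. But the parse also contains $n+1$ types other than $t$, so its excess is 1.

**Lemma 1** *Let $G\in\mathcal C_k$, and let $X\subseteq Y$ be finite sets of parses by $G$. Then:*

(i) $e(Y)\le N$;

(ii) *if $\mathrm R(X)\neq\mathrm R(Y)$, then $e(X)<e(Y)$.*

PROOF. (i) At most $N$ productions in $\mathrm R(Y)$ are lexical. Each binary one is determined by its functor, which belongs to $\mathrm V(Y)$. Hence $|\mathrm R(Y)|\le N+|\mathrm V(Y)|$.

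(ii) Call the members of $\mathrm R(Y)-\mathrm R(X)$ and of $\mathrm V(Y)-\mathrm V(X)$ *new*. We must show that there are more new productions than new types.

Each new type labels a node in $Y$, so it is the left-hand side of a production in $\mathrm R(Y)$. That production is new, since the type labels no node in $X$. It therefore suffices to find one new production whose left-hand side is not new.

Among the nodes in $Y$ at which a new production is applied, take one of least depth. If it is a root, its label is $t$. Otherwise, its label is on the right-hand side of the production applied at its mother, and that production is in $\mathrm R(X)$. In neither case is the label new. ■

### 3.2 Characteristic Samples

A finite set $R$ of productions is a context-free grammar in Chomsky normal form, if we treat types as unanalyzed non-terminals and take $t$ as the start symbol. Write $\mathrm L(R)$ for its language. For each $m$, the class

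$$\mathcal F_m=\{\,\mathrm L(R)\mid R\text{ is a set of at most }m\text{ productions}\,\}$$

is finite. Indeed, $m$ productions mention at most $3m$ non-terminals, so up to renaming of non-terminals there are only finitely many such context-free grammars.

**Lemma 2** *Every language $S$ has a finite subset $D$ such that, for all $G\in\mathcal C_k$, $D\subseteq\mathrm L(G)$ implies $S\subseteq\mathrm L(G)$.*

Such a set $D$ is called a *characteristic sample* of $S$.

PROOF. Define finite subsets $D_0\subseteq D_1\subseteq\cdots$ of $S$ as follows. Let $D_0=\emptyset$. To obtain $D_{j+1}$, add to $D_j$ one string from $S-M$ for each $M\in\mathcal F_{2\|D_j\|}$ with $S\not\subseteq M$. Then, for every set $R$ of productions,

$$\text{if }\ |R|\le 2\|D_j\|\ \text{ and }\ D_{j+1}\subseteq\mathrm L(R),\ \text{ then }\ S\subseteq\mathrm L(R).\tag{$*$}$$

Put $D=D_{N+1}$, and suppose that $G\in\mathcal C_k$ and $D\subseteq\mathrm L(G)$. Choose one parse by $G$ for each string in $D$, and let $X_j$ consist of the parses chosen for the strings in $D_j$. Thus

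$$\emptyset=X_0\subseteq X_1\subseteq\cdots\subseteq X_{N+1}.$$

The excess starts at 0, so by Lemma 1(i) it cannot increase at all $N+1$ steps. By Lemma 1(ii), there is a $j\le N$ with $\mathrm R(X_j)=\mathrm R(X_{j+1})$. Call this set $R$.

A parse of a string of length $l$ uses at most $2l-1$ productions, so $R=\mathrm R(X_j)$ gives $|R|\le2\|D_j\|$. Also, $R=\mathrm R(X_{j+1})$ gives $D_{j+1}\subseteq\mathrm L(R)$. By $(*)$, $S\subseteq\mathrm L(R)$. Finally, $\mathrm L(R)\subseteq\mathrm L(G)$, because every production in $R$ is allowed in parses by $G$. ■

The set $D$ is not constructed effectively. Only its existence will be used.

## 4 Proof of the Main Theorem

Fix an effective enumeration $G_1,G_2,\ldots$ of $\mathcal C_k$. Among the grammars that fit the data, the learner prefers those that generate the fewest short strings.

**Definition** Given $\langle s_1,\ldots,s_n\rangle$, call $i$ a *candidate* if $i\le n$ and $\{s_1,\ldots,s_n\}\subseteq\mathrm L(G_i)$. Let

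$$c_n(i)=|\mathrm L(G_i)\cap\Sigma^{\le n}|.$$

Among the candidates that minimize $c_n$, let $i$ be the least, and set $\varphi(\langle s_1,\ldots,s_n\rangle)=G_i$. If there is no candidate, let the value be $G_1$.

PROOF OF THEOREM 1. The function $\varphi$ is computable, since each value is found by finitely many membership tests.

Let $s_1,s_2,\ldots$ enumerate the language $S$ of some grammar in $\mathcal C_k$. Let $m$ be the least index with $\mathrm L(G_m)=S$, and let $D$ be a characteristic sample of $S$, given by Lemma 2. For all sufficiently large $n$:

(a) $m\le n$;

(b) $D\subseteq\{s_1,\ldots,s_n\}$;

(c) for each $i<m$, the languages $\mathrm L(G_i)$ and $S$ differ on some string in $\Sigma^{\le n}$.

Take any such $n$. By (a), $m$ is a candidate. By (b), every candidate $i$ satisfies $\mathrm L(G_m)=S\subseteq\mathrm L(G_i)$, and hence $c_n(m)\le c_n(i)$. By (c), this inequality is strict when $i<m$. Therefore $\varphi(\langle s_1,\ldots,s_n\rangle)=G_m$. ■

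## 5 Discussions

The proof is now complete. The following remarks relate it to Kanazawa's work.

### 5.1 Excess and Degree

Call the primitive types other than $t$ *variables*. Kanazawa's degree $d(G)$ is the number of variables in $G$ plus the number of symbols that receive no type. Suppose that $G$ is rigid, and that a set $X$ of parses by $G$ uses every lexical entry and uses every non-primitive subtype of an assigned type as a functor. Then $e(X)=|\Sigma|-d(G)$.

Lemma 1 thus takes the place of his Key Lemma (1993, Lemma 29). That lemma compares two grammars related by a substitution, which can both merge types and enlarge them. Its proof needs adequacy and an analysis of cycles of dependency among variables. Lemma 1 compares two sets of parses by one grammar, so no type ever changes, and the unused parts of the grammar are never seen. This suffices because the subgrammars $R$ in Lemma 2 need only be context-free, so they never have to be turned back into categorial grammars.

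Kanazawa's learner builds its hypotheses from the data by unification, whereas $\varphi$ searches an enumeration. The theorem makes no demand on running time, and no efficiency is claimed for $\varphi$.

### 5.2 Finite Elasticity

Lemma 2 holds for arbitrary $S$, so it also yields the stronger result of Kanazawa (1996) that the languages of $\mathcal C_k$ have finite elasticity. This means that there are no strings $s_0,s_1,\ldots$ and grammars $H_1,H_2,\ldots\in\mathcal C_k$ such that, for all $n\ge1$,

$$\{s_0,\ldots,s_{n-1}\}\subseteq\mathrm L(H_n)\quad\text{and}\quad s_n\notin\mathrm L(H_n).$$

Indeed, for large $n$ the set $\{s_0,\ldots,s_{n-1}\}$ includes a characteristic sample of $\{s_0,s_1,\ldots\}$, which forces $s_n\in\mathrm L(H_n)$.

### 5.3 Simplicity and Disambiguated Strings

The two refinements in section 5 of Kanazawa (1993) carry over.

First, let the *size* of a grammar be its total number of occurrences of primitive types. Up to renaming of variables, there are finitely many grammars of each size. Section 4 requires only that the enumeration contain a grammar for each language of the class, so we may list representatives in order of size. Every output of $\varphi$ is the first listed grammar for its language, since an earlier equivalent grammar would be a candidate with the same count. Hence every output has least size among the $k$-valued grammars equivalent to it.

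Second, $\varphi$ is computable uniformly in $\Sigma$. If the target grammar uses an unknown finite part of an effectively given infinite alphabet, run $\varphi$ with $\Sigma$ equal to the set of symbols seen so far. This set eventually consists of exactly the symbols that occur in the target language, and deleting the entries for other symbols does not change that language. So identification still succeeds. The case $k=1$ is Kanazawa's result on learning from disambiguated strings.
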